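# A Complexity Dichotomy for Structured Cardinality Penalized Problems with Convolution Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a weighted $\ell_1$ or least-squares loss plus the penalty $\lambda_0\|Dx\|_0$, where $D$ is convolution with a fixed filter. Dynamic programming solves this problem for the first-order difference, and we ask which other filters are tractable. The answer depends only on the number of nonzero taps. With at most two taps, the problem is solvable in polynomial time. For every filter with three or more taps, it is NP-hard, and the exponential time hypothesis rules out algorithms that are subexponential in the signal length. Each hard filter admits a polynomial-time approximation scheme, but no fully polynomial one unless $\mathrm P=\mathrm{NP}$. We then consider unweighted $\ell_1$ denoising of a completely observed, equally spaced signal. This problem is NP-hard for differences of every order $k\ge2$, although it is polynomially solvable for the three-tap filter $(1,-4,1)$.

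## 1. Introduction

Fix a filter $h=(h_0,\dots,h_d)$ with $h_0h_d\neq0$. Its coefficients are rational, and after scaling we take them to be integers. The elements of $T:=\{j:h_j\ne0\}$ are its *taps*. For $n>d$ and $m:=n-d$, define the full row rank matrix $D\in\mathbb Z^{m\times n}$ by $(Dx)_r=\sum_{j}h_jx_{r+j}$. For a fixed $p\in\{1,2\}$, we study

$$
\min_{x\in\mathbb R^n}\ F(x):=\sum_{i=1}^n w_i|x_i-b_i|^p+\lambda_0\|Dx\|_0. \tag{P}
$$

The input consists of rational data $b$, weights $w\ge0$ and a parameter $\lambda_0>0$. A zero weight represents a missing sample.

For $p=1$, problem (P) is the structured cardinality penalized problem $\min_x f(Ax)+\lambda_0\|Dx\|_0$ of Bian, Tao and Wu [4], with $A=\operatorname{diag}(w)$ and $f=\|\cdot-Ab\|_1$. For $p=2$ and $w>0$, it is the proximal problem of $\|D\cdot\|_0$ in a diagonal metric.

The approach of [4] starts from the observation that an exact algorithm is available for the first-order difference, but not for a general $D$. The problem is therefore replaced by

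$$
\min_{x,y}\ f(Ax)+\lambda_0\sum_{r=1}^m\min\{1,|y_r|/\nu\}+\lambda_p\|Dx-y\|, \tag{PR}
$$

and a stationary point of (PR) is computed. This raises the question of what is special about the first-order difference. *For exactly which filters can (P) be solved globally in polynomial time?*

The known exact algorithms closest to this question are dynamic programs. They cover the first-order difference with the $\ell_1$ loss [16] and the filter $(-\gamma,1)$ with the squared loss [8, 9]. The classical hardness results concern sparse approximation [11], maximum feasible subsystems [2], cosparse projection [13] and inverse Potts problems [15]. In each of them, the hard instance is written into a matrix that belongs to the input. They do not apply when $A$ is diagonal and $D$ is a prescribed band matrix.

For the second-order difference with the squared loss, exact algorithms that perform well in practice are given in [10, 14]. Both papers leave polynomial solvability open. Aronov et al. [3] give approximation schemes for the related problem of fitting a polygonal line under the $\ell_1$ and squared losses. We are not aware of an earlier classification of filters.

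Our contributions are the following.

- We classify all filters. Problem (P) is polynomially solvable if $|T|\le2$ and NP-hard if $|T|\ge3$, whatever the values and positions of the taps (Theorem 2.4). In particular, good conditioning of $D$ does not help. We also determine the approximability of (P), and we show that global optimality of a stationary point of (PR) cannot be tested efficiently unless $\mathrm P=\mathrm{NP}$.
- We remove the weights for the difference operators. The signal denoising model $\min_x\|x-b\|_1+\lambda_0\|Dx\|_0$ underlying the experiments of [4] becomes NP-hard once the first-order difference is replaced by a difference of any higher order (Theorem 3.2). Unless $\mathrm P=\mathrm{NP}$, the weights cannot be removed for all three-tap filters (Proposition 3.4).

Reducing Subset Sum to a chain of two-way choices is a standard device; see [5] for background. Our task is to find such a chain inside every filter and to exclude all unintended supports by the choice of data alone. We also use Prouhet's sign patterns [1] and a cutting argument in the spirit of [6].

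Section 2 proves the dichotomy and its consequences. Section 3 treats complete, unweighted data. Section 4 gives conclusions.

**Notations.** We write $[n]=\{1,\dots,n\}$. Row $r$ of $D$ has *window* $\{r,\dots,r+d\}$, and it *meets* column $u$ if $u-r\in T$. It is a *knot* of $x$ if $(Dx)_r\ne0$. We identify $h$ with the polynomial $\sum_jh_jz^j$. All numbers are encoded in binary.

## 2. From linear dependencies to the dichotomy

We first show that, for a prescribed set of missing samples, the data can impose arbitrary linear conditions on the dependencies among the rows. We then construct a rich family of dependencies for every filter with at least three taps.

### 2.1. Preliminaries

If the set of permitted knots is fixed, minimizing the loss is a linear program or a least-squares problem. Hence (P) has a minimizer, and enumeration finds one in time $2^n$ times a polynomial in the input length.

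Our reductions start from Subset Sum: given positive integers $a_0,a_1,\dots,a_N$, decide whether

$$
\sum_{i=1}^Na_i\theta_i=a_0\quad\text{for some }\theta\in\{0,1\}^N. \tag{2.1}
$$

This problem is NP-complete [5]. Under the exponential time hypothesis (ETH), it cannot be solved in time $2^{o(N)}$ times a polynomial in the input length. This follows from the sparsification lemma [7] and the usual reduction from 3-SAT, which uses a bounded number of integers per variable and clause.

We also use the following fact. If $B,t_0,\dots,t_s$ are integers and $|t_j|<B$ for all $j$, then

$$
\sum_{j=0}^st_jB^j=0\quad\Longleftrightarrow\quad t_0=\dots=t_s=0. \tag{2.2}
$$

Indeed, the first nonzero $t_j$ in a vanishing sum would be divisible by $B$.

### 2.2. Encoding a subspace in the data

Let $U\subseteq[n]$, let $G$ consist of the columns of $D$ indexed by $U$, and put $\rho=\operatorname{rank}G$. A *circuit* is a nonzero vector $y\in\ker G^\top$ with inclusion-minimal support. Every vector of $\ker G^\top$ supported within $\operatorname{supp}y$ is then a multiple of $y$.

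**Lemma 2.1.** *Let $w_i=0$ for $i\in U$ and $w_i=1$ otherwise. Given a rational subspace $W\subseteq\mathbb R^m$, one can compute $b$ and $\lambda_0$ in polynomial time so that the following hold.*

*(i) If $W$ contains a circuit, then $\min F\le\lambda_0(m-\rho-1)$.*

*(ii) If $W$ contains no circuit, then $\min F\ge\lambda_0(m-\rho)$.*

*One can also compute $\bar w>0$ such that, when the zero weights are replaced by $\bar w$, statement (ii) remains true and the bound in (i) increases by at most $\lambda_0/2$.*

*Proof.* Put $H=\|h\|_1$ and $\Delta=H^m$. Every minor of $D$ has absolute value at most $\Delta$. By Cramer's rule, every circuit can be scaled to an integer vector with $\|y\|_\infty\le\Delta$. We use this scaling throughout the proof.

Compute integer vectors $c^0,\dots,c^s$ spanning $W^\perp$, and set

$$
B=1+\Delta\max_j\|c^j\|_1,\qquad c=\sum_{j=0}^sB^jc^j,\qquad \lambda_0=\frac1{m(nH\Delta)^2}.
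$$

By (2.2), a circuit $y$ satisfies $\langle c,y\rangle=0$ if $y\in W$, and $|\langle c,y\rangle|\ge1$ otherwise. Since $D$ has full row rank, we can compute $b$ with $Db=c$.

(i) Let $y\in W$ be a circuit with support $C$. The rows of $G$ in $C$ have rank $|C|-1$, and $y$ spans their dependencies. Thus the equations $(Gz)_r=-c_r$, $r\in C$, are consistent. Add $\rho-|C|+1$ further equations of this form, each of which increases the rank. We obtain a consistent system of $\rho+1$ equations. Extend a solution $z$ by zero outside $U$. Then $x=b+z$ has zero loss and at most $m-\rho-1$ knots.

(ii) The bound is immediate for any $x$ such that $Dx$ has at most $\rho$ zeros. Otherwise, the zero set of $Dx$ contains the support of a circuit $y$. Therefore

$$
0=\langle y,Dx\rangle=\langle y,c\rangle+\langle D^\top y,x-b\rangle .
$$

Here $|\langle y,c\rangle|\ge1$, the vector $D^\top y$ vanishes on $U$, and $\|D^\top y\|_\infty\le H\Delta$. Hence $|x_i-b_i|\ge(nH\Delta)^{-1}$ for some $i\notin U$. The loss alone is then at least $m\lambda_0$.

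Finally, Cramer's rule lets us choose $\|z\|_\infty\le\Delta\|c\|_1$ in (i). The last assertion therefore holds with $\bar w=\lambda_0/\big(2n(1+\Delta\|c\|_1)^2\big)$. ∎

### 2.3. A switch in every filter with at least three taps

In the next lemma, row and column indices range over $\mathbb Z$.

**Lemma 2.2.** *Suppose that $|T|\ge3$. There exist $\delta\in[d]$, a set of columns $V$ with $\{0,\delta\}\subseteq V\subseteq\{0,\dots,\delta\}$, and disjoint sets of rows $\mathcal R_0,\mathcal R_1\subseteq\{1-d,\dots,\delta-1\}$ with the following property. Each of these rows meets exactly two columns of $V$. When rows are viewed as edges, $\mathcal R_0$ and $\mathcal R_1$ are internally disjoint paths from $0$ to $\delta$.*

*Proof.* Choose a tap $\tau$ with $0<\tau<d$.

If $d-\tau\in T$, take $\delta=\tau$, $V=\{0,\tau\}$, $\mathcal R_0=\{0\}$ and $\mathcal R_1=\{\tau-d\}$. On the columns $V$, these two rows have entries $(h_0,h_\tau)$ and $(h_{d-\tau},h_d)$.

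If $d-\tau\notin T$, take $\delta=d$, $V=\{0,d-\tau,d\}$, $\mathcal R_0=\{0\}$ and $\mathcal R_1=\{-\tau,d-\tau\}$. On the columns $V$, these three rows have entries $(h_0,0,h_d)$, $(h_\tau,h_d,0)$ and $(0,h_0,h_\tau)$. ∎

We call this configuration a *switch*, and we call $\mathcal R_0,\mathcal R_1$ its *routes*.

**Proposition 2.3.** *Suppose that $|T|\ge3$. Given an instance of (2.1), one can construct $n=O(N)$, $U$ and $W$ in polynomial time so that $W$ contains a circuit if and only if (2.1) is solvable.*

*Proof.* Define the *link rows* $r_j=1+j(\delta+d)$ for $0\le j\le2N$. Put $m=r_{2N}$ and $n=m+d$. For $j\in[2N]$, let switch $j$ be the switch of Lemma 2.2 translated by $r_{j-1}+d$. Let $U$ be the union of the column sets of these switches.

The route rows of switch $j$ lie strictly between $r_{j-1}$ and $r_j$, and they meet no column of another switch. Within $U$, row $r_j$ meets only the last column of switch $j$ and the first column of switch $j+1$, whenever these switches exist.

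Put the coefficient $1$ on the link row entering a switch, and follow route $s\in\{0,1\}$. At each column on the route, the equation $G^\top y=0$ determines a nonzero coefficient on the next row. This gives a vector $\pi_s$ with full support on the route and a coefficient $\mu_s\neq0$ on the outgoing link. These quantities are the same for all switches.

Consequently, a vector $y$ supported on links and routes belongs to $\ker G^\top$ if and only if its restriction to route $s$ of switch $j$ has the form $\xi_{j,s}\pi_s$, where

$$
y_{r_{j-1}}=\xi_{j,0}+\xi_{j,1},\qquad y_{r_j}=\mu_0\xi_{j,0}+\mu_1\xi_{j,1},\qquad j\in[2N]. \tag{2.3}
$$

Set $\kappa=\mu_0\mu_1$. For $\theta=(\theta_0,\dots,\theta_N)\in\mathbb R^{N+1}$ and $i\in[N]$, put

$$
\begin{aligned}
\xi_{2i-1,0}&=\kappa^{i-1}(\theta_0-\theta_i),&\qquad \xi_{2i-1,1}&=\kappa^{i-1}\theta_i,\\
\xi_{2i,1}&=\kappa^{i-1}\mu_0(\theta_0-\theta_i),&\qquad \xi_{2i,0}&=\kappa^{i-1}\mu_1\theta_i .
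\end{aligned}
$$

Then (2.3) holds with $y_{r_{2i}}=\kappa^i\theta_0$ and $y_{r_{2i-1}}=\kappa^{i-1}\big(\mu_0(\theta_0-\theta_i)+\mu_1\theta_i\big)$. This defines an injective linear map $Y:\mathbb R^{N+1}\to\ker G^\top$. Let

$$
W=\Big\{Y(\theta):\ \sum_{i=1}^Na_i\theta_i=a_0\theta_0\Big\}.
$$

Suppose that $(\theta_1,\dots,\theta_N)$ solves (2.1), and take $\theta_0=1$. The support of $Y(\theta)$ contains exactly one route of each switch. By (2.3), a kernel vector supported within this set is determined by its entry at $r_0$. Hence $Y(\theta)\in W$ is a circuit.

Conversely, let $y=Y(\theta)\in W$ be a circuit. Suppose that $\theta_i\notin\{0,\theta_0\}$ for some $i\in[N]$. Then $y$ is nonzero on all four routes of switches $2i-1$ and $2i$. There are two cases.

- If $y_{r_{2i-1}}=0$, set all entries after $r_{2i-1}$ to zero. By (2.3), this gives a nonzero kernel vector with smaller support, a contradiction.
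- If $y_{r_{2i-1}}\ne0$, let $\theta'$ have $\theta'_i=1$ and all other entries zero. Then $\operatorname{supp}Y(\theta')\subseteq\operatorname{supp}y$, so $Y(\theta')$ is a multiple of $y$ and belongs to $W$. This contradicts $a_i>0$.

Thus $\theta_i\in\{0,\theta_0\}$ for all $i$. Since $y\neq0$, we have $\theta_0\ne0$, and $(\theta_i/\theta_0)_{i\in[N]}$ solves (2.1). ∎

### 2.4. The dichotomy and its consequences

We can now state the main result. Part (i) is the known dynamic program [9, 16], which we include to complete the classification.

**Theorem 2.4.** *Fix a filter $h$ and $p\in\{1,2\}$.*

*(i) If $|T|\le2$, then (P) is solvable in polynomial time.*

*(ii) If $|T|\ge3$, then (P) is NP-hard. It has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. Under ETH, it cannot be solved in time $2^{o(n)}$ times a polynomial in the input length. These statements hold for weights in $\{0,1\}$, and also for weights taking two positive values.*

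*(iii) For every $h$ and $\varepsilon\in(0,1)$, a point with $F(x)\le(1+\varepsilon)\min F$ can be found in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* (i) For one tap, the problem is separable. For two taps, it splits over the residue classes modulo $d$. Within a class, the knots divide the indices into runs on which $x_{i+d}=-(h_0/h_d)x_i$. The least loss on a run is a one-dimensional weighted median or least-squares problem. There are $O(n^2)$ runs, and a shortest path computation gives the best partition.

(ii) Combine Lemma 2.1 and Proposition 2.3. For either type of weights, $\min F\le\lambda_0(m-\rho-\frac12)$ if (2.1) is solvable, and $\min F\ge\lambda_0(m-\rho)$ otherwise. A $(1+\frac1{2m})$-approximation distinguishes these cases. The ETH bound follows from $n=O(N)$.

(iii) We may assume $d\ge1$. Put $K=\lceil d/\varepsilon\rceil$. For an interval $I\subseteq[n]$, consider (P) restricted to the samples in $I$ and to the rows whose windows lie in $I$. Let $\varphi(I)$ be its optimal value when at most $K$ knots are allowed. All these values can be computed by enumerating $n^{O(K)}$ knot sets.

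By a shortest path computation, minimize

$$
\sum_I\varphi(I)+\lambda_0d\cdot(\text{number of cuts})
$$

over all partitions of $[n]$ into intervals. At most $d$ windows cross each cut, so the concatenated solution has objective value at most this minimum.

Now let $x^*$ minimize $F$, and cut after the index of every $K$th knot of $x^*$. Each interval has at most $K$ knots, and there are at most $\|Dx^*\|_0/K$ cuts. Hence the computed minimum is at most $(1+d/K)F(x^*)$. ∎

We next apply the theorem to (PR). Let $L_f$ be a Lipschitz constant of $f$. Call $(\lambda_p,\nu)$ *admissible* if

$$
\lambda_p>\|A\|L_f/\sigma_{\min}(D^\top)\quad\text{and}\quad0<\nu<\lambda_0/\lambda_p .
$$

For admissible parameters, [4, Section 2] proves two equivalences. First, the global minimizers of (PR) are the pairs $(x,Dx)$ in which $x$ is a global minimizer of (P). Second, $(x,Dx)$ is a weak $d$-stationary point of (PR) if and only if $x$ is a *$\nu$-strong local minimizer* of (P). This means that $x$ is a local minimizer and $|(Dx)_r|\notin(0,\nu)$ for all $r$.

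**Corollary 2.5.** *Let $|T|\ge3$ and $p=1$. Problem (PR) with admissible parameters is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides whether a given weak $d$-stationary point of it is a global minimizer.*

*Proof.* Use the instances above with weights in $\{0,1\}$, so that $\|A\|\le1$ and $L_f=\sqrt n$. Since $\det DD^\top\ge1$ and $\|D\|\le H$, we have $\sigma_{\min}(D^\top)\ge H^{-m}$. Thus admissible parameters can be computed in polynomial time, which gives the first assertion.

For the second, solve $(Gz)_r=-c_r$ on $\rho$ independent rows and put $x^0=b+z$. This point has zero loss, and all nearby points have at least as many knots. It is therefore a local minimizer. Decrease $\nu$, if necessary, to the smallest nonzero value of $|(Dx^0)_r|$. Then $(x^0,Dx^0)$ is weak $d$-stationary.

If $Dx^0$ has more than $\rho$ zeros, then (2.1) is solvable by Lemma 2.1(ii). Otherwise $F(x^0)=\lambda_0(m-\rho)$, and $x^0$ is a global minimizer if and only if (2.1) is unsolvable. ∎

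**Remark 2.6.** The proofs of Lemma 2.2 and Proposition 2.3 use only addition of indices and a translation-invariant total order. With the lexicographic order, they apply to a fixed filter on $\mathbb Z^q$ acting on a box with sides of length $O(N)$. Two-tap filters again split into chains. Thus the division between polynomial solvability and NP-hardness is the same for image filters.

**Remark 2.7.** Large numbers are needed in Theorem 2.4(ii) for some filters, unless $\mathrm P=\mathrm{NP}$. For the moving sum $h=(1,\dots,1)$, the matrix $D$ is an interval matrix and hence totally unimodular [12]. For $p=1$, some minimizer is determined by $n$ independent equations of the forms $(Dx)_r=0$ and $x_i=b_i$. If $b$ is integral, this minimizer is integral and satisfies $\|x\|_\infty\le\|b\|_1$. Dynamic programming over $d$ consecutive values then takes pseudopolynomial time.

## 3. Denoising with complete data

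In this section, $p=1$ and all weights equal one. The problem is

$$
\min_{x\in\mathbb R^n}\ F(x)=\|x-b\|_1+\lambda_0\|Dx\|_0. \tag{3.1}
$$

We replace missing samples by outliers whose signs are orthogonal to polynomials of low degree. A small polynomial change of the signal then leaves their total loss unchanged. The difficulty is that a minimizer might move its knots in order to fit the outliers. We prevent this by choosing the signs so that every such move increases the loss.

### 3.1. A scalar switching recursion

**Lemma 3.1.** *Given an instance of (2.1) and a rational $\gamma\in(1,2]$, one can compute $\alpha_j,\beta_j\in[1,6]$, $j\in[2N]$, in polynomial time so that (2.1) is solvable if and only if there exists $v$ with*

$$
v_0=v_{2N}=0,\qquad v_j\in\Big\{\gamma v_{j-1}-\alpha_j,\ \frac{v_{j-1}+\beta_j}{\gamma}\Big\},\quad j\in[2N]. \tag{3.2}
$$

*Proof.* Put $\Sigma=\sum_{i=0}^Na_i$ and $\bar a_i=a_i/\Sigma$. Start from the values $\alpha_j=4$, $\beta_{2i}=4$ and $\beta_{2i-1}=4+\bar a_i$. At steps $2i-1$ and $2i$, the first option followed by the second leaves the state unchanged. The second option followed by the first adds $\bar a_i$.

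It remains to exclude equal choices within a pair. Write $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$, and put

$$
E=\Sigma(\gamma_1\gamma_2)^{2N},\qquad B=12N4^NE .
$$

Modify the recursion by adding $B^{-i}$ to the state before step $2i-1$, and by adding $-\bar a_0-\sum_{i=1}^NB^{-i}$ after step $2N$. Adding $t$ before a step changes $(\alpha_j,\beta_j)$ by $(-\gamma t,t)$. Adding it after the step changes them by $(-t,\gamma t)$. The modified parameters therefore lie in $[1,6]$.

Fix a sequence of choices and start at $v_0=0$. Let $\bar v$ be the final state of the unmodified recursion, and let $\Gamma_i$ be the product of the slopes of steps $2i-1,\dots,2N$. The modified final state is

$$
v_{2N}=(\bar v-\bar a_0)+\sum_{i=1}^NB^{-i}(\Gamma_i-1).
$$

After multiplication by $E$, each quantity in parentheses is an integer of absolute value at most $(10N4^N+1)E<B$. By (2.2), $v_{2N}=0$ if and only if $\bar v=\bar a_0$ and all $\Gamma_i=1$. The latter condition says that the two choices differ within every pair. Under this condition, $\bar v=\bar a_0$ is exactly (2.1). ∎

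### 3.2. Hardness for higher-order differences

**Theorem 3.2.** *For every fixed $k\ge2$, problem (3.1) with $h(z)=(z-1)^k$ is NP-hard.*

*Proof.* All implicit constants depend only on $k$. Let $M\ge\max\{N,2k\}$ be an integer to be fixed in Step 4, and put $L=2^kM$.

**Step 1: Layout of the samples.** A *block* consists of $L$ consecutive indices. A *segment* consists of $k$ blocks separated by $k-1$ single indices, called *pins*. Its length is $\ell=k(L+1)-1$. Concatenate segments $0,1,\dots,2N$, and attach one extra pin to each end of the whole signal. Then $n=O(NM)$.

In the local coordinate $i\in[\ell]$ of a segment, the polynomials of degree less than $k$ that vanish at its $k-1$ pins are the multiples of

$$
\phi(i)=\prod_{j=1}^{k-1}\big(i-j(L+1)\big).
$$

We have $\phi(\ell+1-i)=(-1)^{k-1}\phi(i)$, and $|\phi(i)|\le(2k)^{k-1}\phi(\ell)$ on $[\ell]$. Set

$$
\gamma=\frac{\phi(\ell+1)}{\phi(\ell)}=\prod_{j=1}^{k-1}\frac{j(L+1)}{j(L+1)-1}.
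$$

Then $1<\gamma\le(1+1/L)^{k}$. Since $L\ge2kN$, we have $\gamma^{2N}\le3$. Take $\alpha_j,\beta_j$ from Lemma 3.1. Every solution of (3.2) satisfies $|v_j|\le12N\gamma^{2N}\le36N$.

For $j\in[2N]$, exactly $k$ rows have windows intersecting both segment $j-1$ and segment $j$. Denote these *junction rows* by $o_j,\dots,o_j+k-1$. We call the first and last of them *outer*, and the other $k-2$ *inner*.

Put $\epsilon_j=(-1)^{(k-1)(j-1)}$. Given $v$ with $v_0=v_{2N}=0$, let $e(v)\in\mathbb R^n$ equal $\epsilon_{j+1}v_j\phi/\phi(\ell)$ on segment $j$ and zero at the two extra pins. Then $De(v)$ is supported on junction rows, and

$$
(De(v))_{o_j}=\epsilon_j(v_j-\gamma v_{j-1}),\qquad (De(v))_{o_j+k-1}=(-1)^k\epsilon_j(v_{j-1}-\gamma v_j). \tag{3.3}
$$

To see this, let $t$ be the last index of segment $j-1$, and let $P$ and $Q$ be the polynomials on the left and right of the junction. The two entries in (3.3) are $(Q-P)(t+1)$ and $(-1)^k(P-Q)(t)$. The symmetry of $\phi$ gives the stated values.

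**Step 2: The data.** Define $c\in\mathbb Q^m$ by

$$
c_{o_j}=\epsilon_j\alpha_j,\qquad c_{o_j+k-1}=(-1)^k\epsilon_j\beta_j ,
$$

with $c_r=M^2$ on inner rows and $c_r=0$ on all remaining rows. Compute $\bar x$ with $D\bar x=c$. By (3.3), the $j$th inclusion in (3.2) holds if and only if $D(\bar x+e(v))$ vanishes on at least one outer row of junction $j$.

The Prouhet polynomial

$$
\frac{z^M-1}{z-1}\prod_{i=0}^{k-1}\big(z^{2^iM}-1\big)
$$

has degree $L-1$, and all its coefficients are $\pm1$. Its quotient by $(z-1)^k$ has $L-k$ coefficients, all positive. For each block, place these coefficients, multiplied by a common sign, on the $L-k$ rows whose windows lie in the block. Use the sign $-\epsilon_j$ for the block immediately to the left of junction $j$, the sign $-(-1)^k\epsilon_j$ for the block immediately to its right, and $+1$ for all other blocks. No block receives two signs, since $k\ge2$.

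Let $q\in\mathbb Z^m$ be the resulting vector, extended by zero. Then $\sigma:=D^\top q$ equals $\pm1$ on blocks and $0$ on pins. Moreover, $q$ vanishes on junction rows, so $\langle q,c\rangle=0$. Define

$$
\begin{gathered}
R=36N(2k)^{k-1},\qquad b=\bar x+R\sigma,\qquad \Lambda=R\|\sigma\|_1,\\
\lambda_0=2\Lambda,\qquad \Theta=\Lambda+2N(k-1)\lambda_0 .
\end{gathered}
$$

Note that $\Theta=O(N^3M)$. We show that $\min F\le\Theta$ if and only if (3.2) is solvable.

**Step 3: A solution of (3.2) gives $\min F\le\Theta$.** Let $v$ solve (3.2), and put $e=e(v)$ and $x=\bar x+e$. Then $x$ has at most $k-1$ knots at each junction and no other knots. Since $\|e\|_\infty\le R$ and $e$ vanishes on pins,

$$
\|x-b\|_1=\Lambda-\langle\sigma,e\rangle=\Lambda-\langle q,De\rangle=\Lambda .
$$

Hence $F(x)\le\Theta$.

**Step 4: Locating the knots.** Conversely, suppose that $F(x)\le\Theta$, and put $e=x-\bar x$. Then $\|e\|_1\le\Theta+\Lambda\le2\Theta$.

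Fix a smooth function $\chi\ge0$ that is supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. Define

$$
\omega(t)=\prod_{i=1}^{k-2}\Big(1-\frac ti\Big),\qquad \psi^j_r=\epsilon_j\,\omega(r-o_j)\,\chi\Big(\frac{r-o_j}{M}\Big),
$$

where $\omega=1$ if $k=2$. The vector $\psi^j$ is supported on the outer rows of junction $j$ and on rows inside the two adjacent blocks. In particular, the supports for different $j$ are disjoint.

We have $\omega(0)=1$ and $\omega(k-1)=(-1)^k$. Also, $\omega$ is positive for $t\le0$ and has sign $(-1)^k$ for $t\ge k-1$. Therefore

$$
\langle\psi^j,c\rangle=\alpha_j+\beta_j\ge2,\qquad q_r\psi^j_r\le0\quad\text{for all }r. \tag{3.4}
$$

By the Leibniz rule, the $k$th derivative of $\omega(t)\chi(t/M)$ is $O(M^{-2})$, uniformly in $t$. Up to sign, the entries of $D^\top\psi^j$ are $k$th differences of this function, so $\|D^\top\psi^j\|_\infty=O(M^{-2})$. Since $\Theta=O(N^3M)$, we can fix $M=C_kN^3$, with a sufficiently large integer constant $C_k$, so that

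$$
2\Theta\|D^\top\psi^j\|_\infty<1\quad\text{and}\quad 2^{k+1}\Theta<M^2. \tag{3.5}
$$

The second inequality gives $\|De\|_\infty<M^2$. Since $Dx=c+De$, every inner row is a knot of $x$. The first inequality and (3.4) give

$$
\langle\psi^j,Dx\rangle=\langle\psi^j,c\rangle+\langle D^\top\psi^j,e\rangle>0 .
$$

Thus, for each $j$, there is a row $s_j$ with $\psi^j_{s_j}(Dx)_{s_j}>0$. This row is not inner, since $\psi^j$ vanishes on inner rows.

We have found $2N(k-1)$ distinct knots. Because $F(x)\le\Theta$ and $\lambda_0>\Lambda$, there are no other knots, and $\|x-b\|_1\le\Lambda$.

**Step 5: Recovering a solution of (3.2).** By (3.4) and the choice of $s_j$, we have $q_{s_j}(Dx)_{s_j}\le0$. Using $\langle\sigma,e\rangle=\langle q,Dx\rangle$, we obtain

$$
\begin{aligned}
\Lambda\ge\|x-b\|_1&\ge\sum_{i\text{ pin}}|e_i|+\langle\sigma,R\sigma-e\rangle\\
&=\Lambda+\sum_{i\text{ pin}}|e_i|+\sum_{j=1}^{2N}\big|q_{s_j}(Dx)_{s_j}\big| .
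\end{aligned}
$$

Hence $e$ vanishes on all pins, and $q_{s_j}=0$ for every $j$. Since $q$ is nonzero on every row inside a block, $s_j$ is an outer row of junction $j$. The other outer row is therefore not a knot.

It follows that $De=Dx-c$ is supported on junction rows. Thus $e$ is a polynomial of degree less than $k$ on each segment, where the extra pins are included in the first and last segments. Those two polynomials have $k$ zeros and so vanish identically. The others are multiples of $\phi$. Hence $e=e(v)$ for some $v$ with $v_0=v_{2N}=0$, and $v$ solves (3.2) by Step 2.

The instance has $n=O(N^4)$ and is computable in polynomial time. Lemma 3.1 completes the proof. ∎

**Remark 3.3.** Theorem 3.2 also holds for the Huber loss, which equals $t^2/2$ for $|t|\le1$ and $|t|-\frac12$ otherwise. This loss is at least $|t|-\frac12$ and vanishes only at zero. In the proof, replace $R$ by $R+1$ and subtract $\|\sigma\|_1/2$ from $\Theta$. The residuals on blocks in Step 3 then lie in the linear region. In Step 4, we still have $\|e\|_1=O(N^3M)$. In Step 5, the Huber loss replaces $|e_i|$ on pins, and both sides decrease by $\|\sigma\|_1/2$.

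### 3.3. A tractable family with three taps

For complete, unweighted data, the sizes of the taps also matter.

**Proposition 3.4.** *If $h=(h_0,h_1,h_2)$ and $|h_1|\ge2(|h_0|+|h_2|)$, then (3.1) is solvable in polynomial time.*

*Proof.* Let $x$ be a minimizer, and put $S=\{1,n\}\cup\{r+1:(Dx)_r\ne0\}$. By diagonal dominance, there is a unique $z$ such that

$$
z_i=x_i-b_i\quad(i\in S),\qquad h_0z_{i-1}+h_1z_i+h_2z_{i+1}=0\quad(i\notin S).
$$

Taking absolute values and summing over $i\notin S$ gives $|h_1|\sum_{i\notin S}|z_i|\le(|h_0|+|h_2|)\|z\|_1$. Hence $\sum_{i\notin S}|z_i|\le\sum_{i\in S}|z_i|$, and so $\|x-z-b\|_1\le\|x-b\|_1$. Since $x-z$ has no new knots, it is a minimizer that agrees with $b$ on $S$.

For any set $S\supseteq\{1,n\}$, consider the signal that agrees with $b$ on $S$ and satisfies the recurrence elsewhere. Between consecutive elements of $S$, it is determined by the two endpoint values. Its loss plus $\lambda_0(|S|-2)$ can therefore be minimized over $S$ by a shortest path computation. This quantity is always at least $\min F$, and it equals $\min F$ for the set constructed above. ∎

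## 4. Conclusions

We determined the complexity of the structured cardinality penalized problem (P) for every convolution filter. Unless $\mathrm P=\mathrm{NP}$, the filters with at most two taps are the only tractable ones. For all other filters, enumeration of supports is optimal under ETH up to a constant factor in the exponent, although any fixed relative accuracy is attainable in polynomial time. For differences of order at least two, NP-hardness persists with complete, equally spaced, unweighted data under the $\ell_1$ and Huber losses.

Our reductions use data with many bits, and they do not cover the unweighted squared loss. A full classification for (3.1) also remains open. Within the family $(1,-a,1)$, that problem is NP-hard at $a=2$ and polynomially solvable for $a\ge4$.

## References

[1] J.-P. Allouche and J. Shallit, *The ubiquitous Prouhet–Thue–Morse sequence*, in Sequences and Their Applications, Springer, 1999, pp. 1–16.

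[2] E. Amaldi and V. Kann, *The complexity and approximability of finding maximum feasible subsystems of linear relations*, Theoret. Comput. Sci., 147 (1995), pp. 181–210.

[3] B. Aronov, T. Asano, N. Katoh, K. Mehlhorn, and T. Tokuyama, *Polyline fitting of planar points under min-sum criteria*, Internat. J. Comput. Geom. Appl., 16 (2006), pp. 97–116.

[4] W. Bian, H. Tao, and F. Wu, *A safeguarded accelerated proximal ADMM algorithm for solving structured cardinality penalized optimization problems*, arXiv:2610.14559, 2026.

[5] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[6] D. S. Hochbaum and W. Maass, *Approximation schemes for covering and packing problems in image processing and VLSI*, J. ACM, 32 (1985), pp. 130–136.

[7] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci., 63 (2001), pp. 512–530.

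[8] S. W. Jewell, T. D. Hocking, P. Fearnhead, and D. M. Witten, *Fast nonconvex deconvolution of calcium imaging data*, Biostatistics, 21 (2020), pp. 709–726.

[9] S. Jewell and D. Witten, *Exact spike train inference via $\ell_0$ optimization*, Ann. Appl. Stat., 12 (2018), pp. 2457–2482.

[10] R. Maidstone, P. Fearnhead, and A. Letchford, *Detecting changes in slope with an $L_0$ penalty*, arXiv:1701.01672, 2017.

[11] B. K. Natarajan, *Sparse approximate solutions to linear systems*, SIAM J. Comput., 24 (1995), pp. 227–234.

[12] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[13] A. M. Tillmann, R. Gribonval, and M. E. Pfetsch, *Projection onto the cosparse set is NP-hard*, in Proc. IEEE ICASSP, 2014.

[14] O. Troeng and M. Fält, *A refined algorithm for curve fitting by segmented straight lines*, arXiv:1806.11041, 2018.

[15] A. Weinmann and M. Storath, *Iterative Potts and Blake–Zisserman minimization for the recovery of functions with discontinuities from indirect measurements*, Proc. R. Soc. A, 471 (2015), 20140638.

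[16] A. Weinmann, M. Storath, and L. Demaret, *The $L^1$-Potts functional for robust jump-sparse reconstruction*, SIAM J. Numer. Anal., 53 (2015), pp. 644–673.
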